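# Sharp Bounds on the Gap between Strict Twice Epi-Differentiability and $\mathcal C^2$-Partial Smoothness of Max Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hang and Sarabi showed that prox-regular, subdifferentially continuous, $\mathcal C^2$-partly smooth functions are strictly twice epi-differentiable for relative interior subgradients. We determine how much of this implication can be reversed for maxima of $\mathcal C^2$ functions over a compact metric space $S$, when the gradients are Lipschitz continuous in the index. No nondegeneracy condition is imposed. Suppose that the largest cube that is a Lipschitz image of $S$ has dimension $k$. If such a function is strictly twice epi-differentiable at a point for a subgradient, and the domain of its second subderivative has codimension $\kappa$, then it has an identifiable set of Hausdorff codimension at least $(\kappa-k)/(k+1)$. For every infinite $S$, convex semialgebraic examples attain this bound, rounded up. In this class, strict twice epi-differentiability in a neighborhood always implies $\mathcal C^2$-partial smoothness for the given subgradient if and only if $k=0$. The same condition decides whether the relative interior assumption is necessary. We give applications to projections and to sample average approximation.

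**Keywords.** $\mathcal C^2$-partial smoothness, strict twice epi-differentiability, identifiable sets, semi-infinite programming, Hausdorff dimension.

**Mathematics Subject Classification.** 49J52, 90C31, 90C34, 28A78

## 1 Introduction

Partial smoothness, introduced by Lewis [12], describes a nonsmooth function through an active manifold. Strict twice epi-differentiability, studied by Poliquin and Rockafellar [16], asks instead for smoothness of the graph of the subgradient mapping. Hang and Sarabi [7, Theorem 3.10] connected the two. Under prox-regularity and subdifferential continuity, they proved that a function that is $\mathcal C^2$-partly smooth at $\bar x$ is strictly twice epi-differentiable around $(\bar x,\bar v)$ whenever $\bar v\in\operatorname{ri}\partial f(\bar x)$. The domain of its second subderivative is then the tangent space to the active manifold.

Two questions about the limits of this theorem arise in [7]. The first is whether the relative interior condition is necessary. The second is whether strict twice epi-differentiability in a neighborhood brings back partial smoothness. In [7, Example 3.14], the function $\max\{x_1^3x_2^2,-x_1^3x_2^2\}$ is offered as a negative answer to the second. However, it equals $|x_1|^3x_2^2$, which is $\mathcal C^2$ and hence partly smooth. Counterexamples do exist, and we ask how large they must be and how badly they can fail.

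We work with functions $f=\max_{s\in S}F_s$, where $S$ is a compact metric space and the $F_s$ form a continuous family of $\mathcal C^2$ functions whose gradients are Lipschitz continuous in $s$. When $f$ is strictly twice epi-differentiable at $\bar x$ for $\bar v$, we compare two integers:

- $\kappa$, the codimension of $\operatorname{dom}\mathrm d^2f(\bar x,\bar v)$;
- $j$, the largest Hausdorff codimension of a set that is identifiable at $\bar x$ for $\bar v$.

In the setting of [7], both equal the codimension of the active manifold. Suppose that the largest cube onto which $S$ can be mapped by a Lipschitz mapping has dimension $k$. Our main result, Theorem 3.6, gives

$$j+1\ \le\ \kappa+1\ \le\ (k+1)(j+1).\tag{1.1}$$

Theorem 3.7 shows that, for every infinite $S$, each pair allowed by (1.1) occurs for a convex semialgebraic function whose proximal mapping is real analytic near the reference point. When $S$ is an interval, an extremal example also comes from Gaussian quadrature.

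The factor $k+1$ is an integer even for fractal index sets. Thus the middle-thirds Cantor set permits no gap between $j$ and $\kappa$ in any number of variables, while every compact subset of $\mathbb R$ of positive measure permits the full factor two. Within our class, both questions above have a positive answer exactly when no Lipschitz function maps $S$ onto $[0,1]$ (Theorem 3.10). Here partial smoothness is understood locally in the subgradient.

The closest earlier results rely on additional hypotheses. Strict twice epi-differentiability was characterized by a relative interior condition for polyhedral compositions in [8] and for decomposable functions in [9, 15], under qualification conditions that make the multiplier unique. Drusvyatskiy and Lewis [4, Proposition 9.7] and Lewis and Liang [13] obtain an active manifold from smoothness together with a constant rank assumption. Wang, Ma and Fattahi [18] give a criterion for the absence of identifiable manifolds for finite maxima. We assume neither uniqueness of multipliers nor constant rank, and we know of no earlier quantitative converse such as (1.1).

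Section 2 collects background material. Section 3 contains the lower bound, the matching examples, and their consequences. Section 4 interprets the results for sample average approximation.

## 2 Background from Variational Analysis

Our notation follows [17]. For a convex set $C\subset\mathbb R^n$, $\operatorname{par}C$ is the subspace parallel to its affine hull and $\dim C:=\dim\operatorname{par}C$. We write $P_C$ for the projection onto a closed convex set $C$, $\mathcal H^m$ for Hausdorff measure, and $\dim_H$ for Hausdorff dimension.

For $v\in\partial f(x)$ and $t>0$, put

$$\Delta_t^2f(x,v)(w)=\frac{f(x+tw)-f(x)-t\langle v,w\rangle}{t^2/2},\qquad \mathrm d^2f(x,v)(w)=\liminf_{t\searrow0,\ w'\to w}\Delta_t^2f(x,v)(w').$$

A continuous function $f$ is *strictly twice epi-differentiable at $\bar x$ for $\bar v$* if $\Delta^2_tf(x,v)$ epi-converges to $\mathrm d^2f(\bar x,\bar v)$ as $t\searrow0$ and $(x,v)\to(\bar x,\bar v)$ in $\operatorname{gph}\partial f$. We say that this holds *around* $(\bar x,\bar v)$ if it holds at all nearby pairs in the graph.

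A set $\Omega$ is *strictly smooth* at $\bar z$ if the sets $(\Omega-z)/t$ converge as $t\searrow0$ and $z\to\bar z$ in $\Omega$. The limit is then a subspace, called the tangent space. Every $\mathcal C^1$ manifold is strictly smooth at each of its points.

**Proposition 2.1.** *Let $f$ be continuous near $x$ and prox-regular at $x$ for $v$.*

(a) *The function $f$ is strictly twice epi-differentiable at $x$ for $v$ if and only if $\operatorname{gph}\partial f$ is strictly smooth at $(x,v)$. In that case $\operatorname{dom}\mathrm d^2f(x,v)$ is the projection of the tangent space onto the first factor.*

(b) *If $f$ is finite and strongly convex on $\mathbb R^n$, these properties hold if and only if $\nabla f^*$ is strictly differentiable at $v$. In that case $\operatorname{dom}\mathrm d^2f(x,v)=\operatorname{rge}\nabla^2f^*(v)$.*

**Proof.** The equivalence in (a) is [16, Corollary 4.3]. By [17, Theorem 13.40], the tangent space is the graph of $\partial(\frac12\mathrm d^2f(x,v))$. Its projection is therefore a subspace that is dense in $\operatorname{dom}\mathrm d^2f(x,v)$, so the two coincide. In (b), $\operatorname{gph}\partial f$ is the transposed graph of the Lipschitz mapping $\nabla f^*$, and [6, Lemma 2.9] applies. ∎

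We use two classical differentiability theorems, both proved in [1]. By Alexandrov's theorem, a finite convex function has a second-order Taylor expansion almost everywhere. By Mignot's theorem [14], if $R:\mathbb R^n\rightrightarrows\mathbb R^n$ is maximal monotone with full domain, then for almost every $p$ the set $R(p)$ is a singleton and there is a matrix $A$ with

$$R(p')\subset R(p)+A(p'-p)+o(\|p'-p\|)\mathbb B,\tag{2.1}$$

where $\mathbb B$ is the closed unit ball.

For a nonempty compact metric space $(S,\rho)$, define

$$k(S):=\sup\big\{k\in\{0,1,2,\dots\}\ \big|\ \text{some Lipschitz mapping sends }S\text{ onto }[0,1]^k\big\}.$$

Clearly $k(S)\le k$ if $\mathcal H^{k+1}(S)=0$, and $k(S)=k$ if $S\subset\mathbb R^k$ has nonempty interior. If $\dim_HS$ is finite and not an integer, then $k(S)=\lfloor\dim_HS\rfloor$ by [10, Theorem 1.1].

**Lemma 2.2.** *Let $k\ge k(S)$ be an integer. If $A\subset S$ and $g:A\to\mathbb R^{k+1}$ is Lipschitz, then $g(A)$ is Lebesgue null.*

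**Proof.** Extend $g$ coordinatewise to a Lipschitz mapping on $S$. By Gáspár's solution of Laczkovich's problem [5, Theorem 1.12], every measurable set of positive measure in $\mathbb R^{k+1}$ can be mapped onto $[0,1]^{k+1}$ by a Lipschitz mapping. Hence the compact set $g(S)$ must be null. ∎

This is our only use of the recent preprint [5]. It is unnecessary when $\mathcal H^{k+1}(S)=0$, which covers subsets of $\mathbb R^k$ and $k$-dimensional smooth manifolds. It is also unnecessary when $k=0$, because $t\mapsto\mathcal H^1(E\cap(-\infty,t])$ maps a compact set $E\subset\mathbb R$ onto $[0,\mathcal H^1(E)]$.

## 3 Identification under Strict Twice Epi-Differentiability

We first specify the class of functions and the quantities to be compared.

**Definition 3.1** ($S$-max functions). Let $(S,\rho)$ be a nonempty compact metric space. We call $f$ an *$S$-max function* near $\bar x\in\mathbb R^n$ if $f=\max_{s\in S}F_s$ on an open ball $\mathcal O$ around $\bar x$, where:

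(a) each $F_s$ is $\mathcal C^2$ on $\mathcal O$, and $F_s(x)$, $\nabla F_s(x)$, $\nabla^2F_s(x)$ are jointly continuous in $(x,s)$;

(b) there is $\Lambda\ge0$ with $\|\nabla F_s(x)-\nabla F_{s'}(x)\|\le\Lambda\rho(s,s')$ for all $x\in\mathcal O$ and $s,s'\in S$.

Such a function is lower-$\mathcal C^2$. It is therefore locally Lipschitz, subdifferentially regular and prox-regular, and

$$\partial f(x)=\operatorname{co}\{\nabla F_s(x)\mid s\in I(x)\},\qquad I(x):=\{s\in S\mid F_s(x)=f(x)\};\tag{3.1}$$

see [17, Theorem 10.31 and Proposition 13.33].

Following [4], a set $\mathcal M$ is *identifiable* at $\bar x$ for $\bar v\in\partial f(\bar x)$ if $x\in\mathcal M$ for all $(x,v)\in\operatorname{gph}\partial f$ near $(\bar x,\bar v)$. An $S$-max function is *$\mathcal C^2$-partly smooth at $\bar x$ for $\bar v$* if there is a $\mathcal C^2$ manifold $\mathcal M$ through $\bar x$ such that:

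- $f$ agrees on $\mathcal M$ with a $\mathcal C^2$ function $\hat f$;
- $N_{\mathcal M}(\bar x)=\operatorname{par}\partial f(\bar x)$;
- for some neighborhood $W$ of $\bar v$, the mapping $x\mapsto W\cap\partial f(x)$ is inner semicontinuous at $\bar x$ relative to $\mathcal M$.

The choice $W=\mathbb R^n$ gives $\mathcal C^2$-partial smoothness at $\bar x$ as in [7, Definition 3.1]. By [4, Proposition 10.12] or [13, Theorem 5.5], $f$ is $\mathcal C^2$-partly smooth at $\bar x$ for $\bar v$ with $\bar v\in\operatorname{ri}\partial f(\bar x)$ if and only if

$$\operatorname{gph}\partial f=\operatorname{gph}(\nabla\hat f+N_{\mathcal M})\quad\text{near }(\bar x,\bar v)\tag{3.2}$$

for some $\mathcal C^2$ manifold $\mathcal M$ and some $\mathcal C^2$ function $\hat f$ that agrees with $f$ on $\mathcal M$.

To a pair $(\bar x,\bar v)\in\operatorname{gph}\partial f$ we attach the integers

$$j:=\liminf_{\substack{(x,v)\to(\bar x,\bar v)\\ v\in\partial f(x)}}\dim\partial f(x),\qquad d:=\dim\partial f(\bar x),\qquad\kappa:=\operatorname{codim}\operatorname{dom}\mathrm d^2f(\bar x,\bar v).\tag{3.3}$$

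The lower limit includes the pair $(\bar x,\bar v)$ itself, so $j\le d$. Proposition 3.4 will show that $j$ is the number described in the introduction. We use $\kappa$ only when $f$ is strictly twice epi-differentiable at $\bar x$ for $\bar v$.

**Remark 3.2** (normalization). After shrinking $\mathcal O$, the gradients and Hessians of the $F_s$ are uniformly bounded. For large $r$, the function $f+\frac r2\|\cdot\|^2$ is then convex and Lipschitz on $\mathcal O$, so it extends to a finite convex function on $\mathbb R^n$. Adding $\frac12\|\cdot\|^2$ makes it strongly convex.

Locally, this operation transforms the graph by $(x,v)\mapsto(x,v+(r+1)x)$ and adds $(r+1)\|w\|^2$ to the second-order quotients. It preserves Definition 3.1, strict twice epi-differentiability, identifiability, the relative interior condition, the existence of a representation (3.2), and the integers (3.3). In proofs we may thus assume that $f$ is finite and strongly convex on $\mathbb R^n$ and that $\|\nabla^2F_s\|\le L$ on $\mathcal O$ for all $s$.

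With this normalization, $\nabla f^*$ is constant on $\partial f(\bar x)$. If $f$ is strictly twice epi-differentiable at $\bar x$ for $\bar v$, Proposition 2.1(b) gives

$$\operatorname{par}\partial f(\bar x)\subset\ker\nabla^2f^*(\bar v),\qquad\text{and hence}\qquad j\le d\le\kappa.\tag{3.4}$$

Our first lemma produces an identifiable Lipschitz manifold wherever the dimension of the subdifferential is locally minimal along the graph. The functions $h_\eta$ in it are the $\mathcal U$-Lagrangians of [11].

**Lemma 3.3** (pairs of locally minimal dimension). *Let $f:\mathbb R^n\to\mathbb R$ be strongly convex and let $v_0\in\partial f(x_0)$. Suppose that $\dim\partial f(x)\ge\dim\partial f(x_0)$ for all $(x,v)\in\operatorname{gph}\partial f$ in a neighborhood $\mathcal W$ of $(x_0,v_0)$. Put $N=\operatorname{par}\partial f(x_0)$ and $T=N^\perp$, and write $x=(u,y)$ and $v=(\xi,\eta)$ in $T\times N$. Define the finite convex functions*

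$$h_\eta(u):=\min_{y\in N}\{f(u,y)-\langle\eta,y\rangle\}.$$

*Then there are open balls $U$ around $u_0$ and $V$ around $\eta_0$, and a mapping $Y:U\to N$, with the following properties.*

(a) *For $(u,\eta)\in U\times V$, one has $(\xi,\eta)\in\partial f(u,y)$ if and only if $y=Y(u)$ and $\xi\in\partial h_\eta(u)$. All these pairs $(x,v)$ lie in $\mathcal W$.*

(b) *On $U$, the function $\varphi(u):=f(u,Y(u))$ and the components of $Y$ are linear combinations of finitely many $h_\eta$ with $\eta\in V$. In particular, they are Lipschitz and have second-order expansions almost everywhere.*

(c) *One has $v_0\in\operatorname{ri}\partial f(x_0)$.*

**Proof.** By strong convexity, the minimum defining $h_\eta(u)$ is attained at a unique point $y(u,\eta)$, which is Lipschitz in $\eta$. Minimizing $f-\langle(\xi,\eta),\cdot\rangle$ first in $y$ shows that

$$R(u,\eta):=\{(\xi,y)\mid(\xi,\eta)\in\partial f(u,y)\}=\partial h_\eta(u)\times\{y(u,\eta)\}.$$

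Interchanging $y$ and $\eta$ preserves the monotonicity pairing, so $R$ is maximal monotone. It has full domain, and is thus locally bounded and upper semicontinuous. In particular, $y(\cdot,\cdot)$ is continuous. Since $\partial f(x_0)\subset v_0+N$, we have $R(u_0,\eta_0)=\{(\xi_0,y_0)\}$. We can therefore choose $U$ and $V$ so that all pairs in $\operatorname{gph}\partial f$ with $(u,\eta)\in U\times V$ lie in $\mathcal W$.

Let $p=(u,\eta)\in U\times V$ satisfy (2.1), and let $(x,v)$ be the corresponding pair. For $p'$ near $p$, take any corresponding pair $(x',v')$. For each $q\in\partial f(x)$, monotonicity and (2.1) give

$$\langle q-v,x'-x\rangle\le\langle v'-v,x'-x\rangle=O(\|p'-p\|^2).$$

Taking $p'=p\pm te$ and letting $t\searrow0$, we see that $q-v$ is orthogonal to the range of the derivative at $p$ of $(u,\eta)\mapsto(u,y(u,\eta))$. Consequently,

$$\dim T+\operatorname{rank}\nabla_\eta y(u,\eta)\le n-\dim\partial f(x)\le\dim T.$$

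Thus $\nabla_\eta y=0$ almost everywhere on $U\times V$. By Fubini's theorem, the Lipschitz mapping $y(u,\cdot)$ is constant on $V$ for almost every $u\in U$. By continuity, this holds for every $u\in U$. Calling the constant $Y(u)$ proves (a).

We now have $h_\eta=\varphi-\langle\eta,Y\rangle$ on $U$ for all $\eta\in V$. Solving these equations for $\dim N+1$ affinely independent values of $\eta$ proves (b).

Finally, for each $\eta\in V$ there is $\xi$ with $(\xi,\eta)\in\partial f(x_0)$, and necessarily $\xi=\xi_0$. This proves (c). ∎

The next result explains why $\kappa-j$ measures the failure of partial smoothness. Part (c) is a variant of the constant rank criterion of [13].

**Proposition 3.4.** *Let $f$ be an $S$-max function near $\bar x$ and let $\bar v\in\partial f(\bar x)$.*

(a) *The least Hausdorff dimension of a set that is identifiable at $\bar x$ for $\bar v$ is $n-j$.*

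(b) *If $j=d$, then $\bar v\in\operatorname{ri}\partial f(\bar x)$.*

(c) *The function $f$ is $\mathcal C^2$-partly smooth at $\bar x$ for $\bar v$ with $\bar v\in\operatorname{ri}\partial f(\bar x)$ if and only if it is strictly twice epi-differentiable around $(\bar x,\bar v)$ and $j=\kappa$.*

**Proof.** Normalize $f$ as in Remark 3.2. The set $\{x\mid\dim\partial f(x)\ge j\}$ is identifiable. For a finite convex function, this set has Hausdorff dimension at most $n-j$; see [2]. On the other hand, arbitrarily near $(\bar x,\bar v)$ there are pairs $(x_0,v_0)$ with $\dim\partial f(x_0)=j$, and Lemma 3.3 applies to them. Every identifiable set thus contains the graph of a mapping $Y$ defined on an $(n-j)$-dimensional ball. This proves (a).

If $j=d$, the lemma applies at $(\bar x,\bar v)$ itself, which gives (b).

For (c), suppose first that (3.2) holds. Then $\operatorname{gph}\partial f$ is locally a $\mathcal C^1$ manifold whose tangent space at $(\bar x,\bar v)$ projects onto $T_{\mathcal M}(\bar x)$. Also, $\dim\partial f(x)=\operatorname{codim}\mathcal M$ for all nearby pairs. Proposition 2.1 gives strict twice epi-differentiability around $(\bar x,\bar v)$, as in [7], together with $j=\kappa$.

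Conversely, suppose that $f$ is strictly twice epi-differentiable around $(\bar x,\bar v)$ and $j=\kappa$. Then $f^*$ is $\mathcal C^2$ near $\bar v$. By (3.4), Lemma 3.3 applies at $(\bar x,\bar v)$, and $\nabla^2f^*(\bar v)$ has kernel $N$ and range $T$. Hence

$$\Psi(\xi,\eta):=\big(P_T\nabla f^*(\xi,\eta),\,\eta\big)$$

is a $\mathcal C^1$ diffeomorphism near $\bar v$. If $\mathcal W$ is small enough, Lemma 3.3(a) shows that $\xi\in\partial h_\eta(u)$ implies $(\xi,\eta)=\Psi^{-1}(u,\eta)$ for $(u,\eta)\in U\times V$. So each $h_\eta$ with $\eta\in V$ is $\mathcal C^2$ on $U$, and so are $\varphi$ and $Y$.

Near $(\bar x,\bar v)$, the graph of $\partial f$ is now given by

$$y=Y(u),\qquad\xi=\nabla\varphi(u)-\nabla Y(u)^*\eta.$$

This is (3.2) with $\mathcal M=\operatorname{gph}Y$ and $\hat f(u,y)=\varphi(u)$. ∎

The size of the index set enters through the following lemma. The exceptional set in it is common to all indices. The two-point estimate in the proof is the standard argument for Lipschitz stability of minimizers under quadratic growth; compare [3, Proposition 4.32].

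**Lemma 3.5** (rank at zeros). *Let $k\ge k(S)$ be an integer, let $U\subset\mathbb R^m$ be an open ball, and let $(u,s)\mapsto G_s(u)\ge0$ be continuous on $U\times S$. Suppose that, for some $C>0$, each difference $G_s-G_{s'}$ is Lipschitz on $U$ with constant $C\rho(s,s')$. Then there is a null set $B\subset U$ with the following property. If $u\in U\setminus B$, $s\in S$, and*

$$G_s(u+a)=\tfrac12\langle\Gamma a,a\rangle+o(\|a\|^2)$$

*for a symmetric matrix $\Gamma$, then $\operatorname{rank}\Gamma\le k$.*

**Proof.** We may assume $m>k$. Fix a coordinate subspace $E$ of dimension $k+1$ and an integer $l\ge1$. Let $B_{E,l}$ consist of the points $u$ with $\operatorname{dist}(u,\mathbb R^m\setminus U)\ge2/l$ for which some $s\in S$ satisfies

$$G_s(u)=0,\qquad G_s(u+a)\ge\|a\|^2/l\quad\text{for all }a\in E\text{ with }\|a\|\le1/l.\tag{3.5}$$

This set is compact because $S$ is compact.

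Let $D\subset B_{E,l}$ lie in a translate of $E$ and have diameter at most $1/l$. If $u,u'\in D$ satisfy (3.5) with indices $s,s'$, then

$$\frac2l\|u-u'\|^2\le G_s(u')+G_{s'}(u)=(G_s-G_{s'})(u')-(G_s-G_{s'})(u)\le C\rho(s,s')\|u-u'\|.$$

So $s\mapsto u$ is a well-defined Lipschitz mapping from a subset of $S$ onto $D$. By Lemma 2.2, $D$ has zero $(k+1)$-dimensional measure. Every slice of $B_{E,l}$ parallel to $E$ is a finite union of such sets, so $B_{E,l}$ is null by Fubini's theorem.

Put $B=\bigcup_{E,l}B_{E,l}$. A matrix $\Gamma$ as in the statement is positive semidefinite. If its rank exceeds $k$, it has a positive definite principal submatrix of order $k+1$. Then $u\in B_{E,l}$ for some $E$ and $l$. ∎

We can now prove the lower bound on $j$. It requires strict twice epi-differentiability only at the reference pair.

**Theorem 3.6** (lower bound). *Let $f$ be an $S$-max function near $\bar x$ and let $k\ge k(S)$ be an integer. If $f$ is strictly twice epi-differentiable at $\bar x$ for $\bar v$, then*

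$$j\le d\le\kappa\le j+k(j+1).\tag{3.6}$$

*In particular, some identifiable set has Hausdorff codimension at least $(\kappa-k)/(k+1)$. If, in addition, one index belongs to $I(x)$ for all $(x,v)\in\operatorname{gph}\partial f$ near $(\bar x,\bar v)$, then $\kappa\le(k+1)j$.*

**Proof.** Normalize $f$ as in Remark 3.2. By (3.4) and Proposition 3.4(a), only the upper bounds on $\kappa$ need proof, and we may assume $j<n$. Put $\beta=j+k(j+1)$ in general, and $\beta=j+kj$ under the additional assumption.

**Claim.** *Arbitrarily near $(\bar x,\bar v)$ there is a pair $(x,v)\in\operatorname{gph}\partial f$ such that $\mathrm d^2f(x,v)(w)\le L\|w\|^2$ for all $w$ in a subspace of codimension at most $\beta$.*

Choose $(x_0,v_0)$ near $(\bar x,\bar v)$ with $\dim\partial f(x_0)=j$. Apply Lemma 3.3 with a small neighborhood $\mathcal W\subset\mathcal O\times\mathbb R^n$. For $u\in U$, set

$$\chi(u):=(u,Y(u)),\qquad G_s(u):=\varphi(u)-F_s(\chi(u))\ge0.$$

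Since $\chi$ is Lipschitz and $G_s-G_{s'}=(F_{s'}-F_s)\circ\chi$, Definition 3.1(b) shows that Lemma 3.5 applies. Fix $u\in U\setminus B$ at which $\varphi$ and $Y$ have second-order expansions. Put $x=\chi(u)$ and $J=\nabla\chi(u)$, so that $J$ is injective and has rank $n-j$. By Lemma 3.3(a), we can choose $v\in\partial f(x)$ with $(x,v)\in\mathcal W$.

For every $s\in I(x)$, the function $G_s$ has a second-order expansion at $u$ and attains its minimum value $0$ there. Therefore

$$J^*\nabla F_s(x)=\nabla\varphi(u),\qquad G_s(u+a)=\tfrac12\langle\Gamma_sa,a\rangle+o(\|a\|^2),\qquad\operatorname{rank}\Gamma_s\le k.$$

The first identity and (3.1) give $\dim\partial f(x)\le j$. By Carathéodory's theorem,

$$v=\sum_{i=0}^j\lambda_i\nabla F_{s_i}(x),\qquad s_i\in I(x),\quad\lambda_i\ge0,\quad\sum_{i=0}^j\lambda_i=1.$$

Here $s_0\in I(x)$ can be prescribed. Indeed, if $v\ne\nabla F_{s_0}(x)$, the ray from $\nabla F_{s_0}(x)$ through $v$ leaves $\partial f(x)$ in a face of dimension at most $j-1$. Under the additional assumption, we take for $s_0$ the index that is always active. Then $G_{s_0}\equiv0$ and $\Gamma_{s_0}=0$. In both cases, the subspace

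$$Z:=J\Big(\bigcap_{i=0}^j\ker\Gamma_{s_i}\Big)$$

has codimension at most $\beta$ in $\mathbb R^n$.

Take $a\in\bigcap_i\ker\Gamma_{s_i}$ and put $x_t=\chi(u+ta)$. Then

$$\begin{aligned}f(x_t)-f(x)-\langle v,x_t-x\rangle&=\sum_i\lambda_iG_{s_i}(u+ta)+\sum_i\lambda_i\big[F_{s_i}(x_t)-F_{s_i}(x)-\langle\nabla F_{s_i}(x),x_t-x\rangle\big]\\&\le o(t^2)+\tfrac L2\|x_t-x\|^2.\end{aligned}$$

Since $(x_t-x)/t\to Ja$, we get $\mathrm d^2f(x,v)(Ja)\le L\|Ja\|^2$. This proves the claim.

The claim provides pairs $(x^\nu,v^\nu)\to(\bar x,\bar v)$ and subspaces $Z^\nu$. After passing to a subsequence, the $Z^\nu$ converge to a subspace $\bar Z$ of codimension at most $\beta$. Given $w\in\bar Z$, the definition of the second subderivative lets us choose $t_\nu\searrow0$ and $w^\nu\to w$ with

$$\limsup_{\nu\to\infty}\Delta^2_{t_\nu}f(x^\nu,v^\nu)(w^\nu)\le L\|w\|^2.$$

Strict twice epi-differentiability now gives $\mathrm d^2f(\bar x,\bar v)(w)\le L\|w\|^2$. Hence $\bar Z\subset\operatorname{dom}\mathrm d^2f(\bar x,\bar v)$, and so $\kappa\le\beta$. ∎

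The count $j+k(j+1)$ is familiar from secant varieties: it is the number of parameters in a convex combination of $j+1$ points of a $k$-dimensional manifold. For a fractal index set, a parameter count would suggest $j+(j+1)\dim_HS$. The proof does better because it bounds an integer, the rank, for each index separately.

We show next that (3.6) is the only restriction on the three integers.

**Theorem 3.7** (sharpness). *Let $S$ be an infinite compact metric space. Let $k\le k(S)$ and $j,d,\kappa$ be nonnegative integers satisfying (3.6). Then there are a convex semialgebraic function $f:\mathbb R^{\kappa+1}\to\mathbb R$ and $\bar v\in\operatorname{ri}\partial f(0)$ such that:*

(a) *$f$ is an $S$-max function near $0$;*

(b) *$f$ is strictly twice epi-differentiable around $(0,\bar v)$, and $\operatorname{prox}_f$ is real analytic near $\bar v$;*

(c) *the integers (3.3) at $(0,\bar v)$ are the given $j,d,\kappa$.*

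**Proof.** Choose $k_0,\dots,k_j\in\{0,\dots,k\}$ with sum $\kappa-j$. Mark $\kappa-d$ of the coordinates of $\mathbb R^{k_0}\times\dots\times\mathbb R^{k_j}$. For $a\in\mathbb R^{k_i}$ with $\|a\|\le1$, put

$$c(a):=\sqrt{1-\|a\|^2},\qquad b_i(a):=\frac14\sum_{l\text{ marked in block }i}a_l^4.$$

Write $x=(u,y_0,\dots,y_j,z_1,\dots,z_j)$ with $u,z_i\in\mathbb R$ and $y_i\in\mathbb R^{k_i}$, and set $z_0:=0$. Define

$$f(x):=\max_{0\le i\le j}\ \max_{a\in\mathbb R^{k_i},\ \|a\|\le1}\big\{z_i+\langle a,y_i\rangle+c(a)u^2-b_i(a)\big\}.\tag{3.7}$$

This function is convex and semialgebraic.

*The index set.* Each expression in braces has the form $\langle\theta,(1,u^2,y,z)\rangle$. In block $i$, the vector $\theta$ is a Lipschitz function of the point $(a,c(a))$ of a $k_i$-dimensional hemisphere. It therefore ranges over a Lipschitz image $\Theta_i$ of a $k$-dimensional cube.

There are disjoint compact sets $S_0,\dots,S_j\subset S$ with Lipschitz surjections $S_i\to\Theta_i$. For $k=0$, take distinct points. For $k\ge1$, take the preimages of disjoint closed subcubes under a Lipschitz surjection $S\to[0,1]^k$. The resulting mapping on $\bigcup_iS_i$ is Lipschitz, because the $S_i$ are at positive distance from each other. Extend it to a Lipschitz mapping on $S$ and compose with the projection onto $\operatorname{co}\bigcup_i\Theta_i$.

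This gives a Lipschitz mapping $s\mapsto\theta(s)$ whose range contains $\bigcup_i\Theta_i$ and lies in the convex hull of that set. The functions $F_s(x)=\langle\theta(s),(1,u^2,y,z)\rangle$ have maximum $f$, which proves (a).

*The graph of $\partial f$.* Let $A_i(x)$ be the set of maximizers in block $i$. It is convex, and it is a singleton when $u\ne0$. Write $v=(\xi,\eta_0,\dots,\eta_j,\lambda_1,\dots,\lambda_j)$ and $\lambda_0:=1-\sum_{i\ge1}\lambda_i$. By (3.1), $v\in\partial f(x)$ if and only if all $\lambda_i\ge0$, every block with $\lambda_i>0$ attains the outer maximum, and

$$\eta_i=\lambda_ia_i,\qquad\xi=2u\sum_{i=0}^j\lambda_ic(a_i)\qquad\text{for some }a_i\in A_i(x).\tag{3.8}$$

A point $a$ with $\|a\|<1$ belongs to $A_i(x)$ exactly when $y_i=u^2a/c(a)+\nabla b_i(a)$. The value of block $i$ is then $z_i+\pi_i(u,a)$, where

$$\pi_i(u,a):=\frac{u^2}{c(a)}+3b_i(a).$$

Let $\bar v$ be given by $\xi=0$, $\eta=0$ and $\lambda_i=1/(j+1)$. For $v$ near $\bar v$, put $a_i=\eta_i/\lambda_i$. Then $v\in\partial f(x)$ is equivalent to

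$$y_i=\frac{u^2a_i}{c(a_i)}+\nabla b_i(a_i),\qquad z_i=\pi_0(u,a_0)-\pi_i(u,a_i),\qquad\xi=2u\sum_{i=0}^j\lambda_ic(a_i).\tag{3.9}$$

So near $(0,\bar v)$ the graph of $\partial f$ is a real analytic manifold with the $\kappa+1$ coordinates $(u,\eta,\lambda_1,\dots,\lambda_j)$. By monotonicity, the mapping $(x,v)\mapsto x+v$ is injective on its tangent spaces, and hence restricts to a local analytic diffeomorphism on it. Together with Proposition 2.1, this proves (b).

*The three integers.* At $(0,\bar v)$, the derivatives of $y$ and $z$ in (3.9) vanish. Thus $\operatorname{dom}\mathrm d^2f(0,\bar v)$ is the $u$-axis, which has codimension $\kappa$.

At $x=0$ all blocks are active, and $A_i(0)$ is the unit ball in the unmarked coordinates. There are $d-j$ such coordinates in total. By (3.8), $\dim\partial f(0)=d$ and $\bar v\in\operatorname{ri}\partial f(0)$.

At every nearby pair all $j+1$ blocks are active. Hence $\dim\partial f(x)\ge j$, with equality when $u\ne0$. This proves (c). ∎

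For $d=\kappa$, formula (3.7) becomes

$$f(x)=\max_{0\le i\le j}\Big\{z_i+\sqrt{u^4+\|y_i\|^2}\Big\}.\tag{3.10}$$

Its building block $\sqrt{u^4+y^2}$ appears in [4] as a function with no locally minimal identifiable set. The next two examples show that the bound is also attained in familiar classes with polynomial data.

**Example 3.8** (largest eigenvalues). Let $f(x)=\lambda_{\max}(A(x))$, where $A$ is a $\mathcal C^2$ mapping into the real symmetric matrices with a fixed block diagonal structure and blocks of order at most $m$. Let $S$ be the set of unit vectors supported in a single block, and put $F_s(x)=\langle A(x)s,s\rangle$. Since $\mathcal H^m(S)=0$, strict twice epi-differentiability implies

$$\kappa+1\le m(j+1),$$

regardless of the number of blocks. Equality holds for every $m\ge1$ and $j\ge0$ for the matrix with blocks

$$\begin{pmatrix}z_i+u^2&y_i^\top\\ y_i&(z_i-u^2)I_{m-1}\end{pmatrix},\qquad i=0,\dots,j,$$

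because its largest eigenvalue is (3.10) with all $k_i=m-1$.

**Example 3.9** (Gaussian quadrature). Let $S=[-1,1]$ and $m\ge1$, and consider

$$f(u,y)=\max_{s\in S}F_s(u,y),\qquad F_s(u,y)=\sum_{i=1}^{2m-1}y_is^i+u^2(1-s^{2m}).$$

Take $\bar x=0$ and $\bar v=(0,\bar\eta)$, where $\bar\eta_i=\frac12\int_{-1}^1s^i\,ds$. Every $\eta$ near $\bar\eta$ is the vector of the first $2m-1$ moments of a probability measure $\mu_\eta$ with $m$ distinct nodes in $(-1,1)$ and positive weights, all analytic in $\eta$. This follows from the inverse function theorem at the Gauss–Legendre rule, where the Jacobian is a nonzero multiple of a confluent Vandermonde determinant. Let $\omega_\eta$ be the monic polynomial of degree $m$ that vanishes at the nodes.

Suppose that $(\xi,\eta)\in\partial f(u,y)$. By (3.1), $(\xi,\eta)=\int\nabla F_s(u,y)\,d\mu(s)$ for a probability measure $\mu$ supported on the zeros of the polynomial $q(s):=f(u,y)-F_s(u,y)$, which is nonnegative on $S$. Since $q-u^2\omega_\eta^2$ has degree at most $2m-1$,

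$$0\le\int q\,d\mu_\eta=\int(q-u^2\omega_\eta^2)\,d\mu_\eta=\int(q-u^2\omega_\eta^2)\,d\mu=-u^2\int\omega_\eta^2\,d\mu\le0.$$

So $q$ and $q'$ vanish at all $m$ nodes, which forces $q=u^2\omega_\eta^2$. If $u\ne0$, it also follows that $\mu=\mu_\eta$. In all cases,

$$\sum_{i=1}^{2m-1}y_is^i=u^2\big(s^{2m}+\omega_\eta(0)^2-\omega_\eta(s)^2\big),\qquad\xi=2u\int(1-s^{2m})\,d\mu_\eta.$$

Conversely, these identities make every node active and give $(\xi,\eta)\in\partial f(u,y)$.

The graph is thus an analytic manifold near $(0,\bar v)$, and its tangent space there projects onto the $u$-axis. For $u\ne0$, exactly $m$ indices are active, and their gradients are affinely independent. Hence $\kappa=2m-1$ and $j=m-1$. Equality in (3.6) reflects here the degree of exactness of the $m$-point Gauss rule.

We now return to the two questions from the introduction.

**Theorem 3.10** (exact range of the converse). *For a nonempty compact metric space $S$, the following are equivalent. In (b)–(d), $f$ ranges over all $S$-max functions near $\bar x$, in any number of variables, and $\bar v$ ranges over $\partial f(\bar x)$.*

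(a) *No Lipschitz function maps $S$ onto $[0,1]$.*

(b) *If $f$ is strictly twice epi-differentiable around $(\bar x,\bar v)$, then $f$ is $\mathcal C^2$-partly smooth at $\bar x$ for $\bar v$.*

(c) *If $f$ is strictly twice epi-differentiable at $\bar x$ for $\bar v$, then $\bar v\in\operatorname{ri}\partial f(\bar x)$.*

(d) *If $f$ is $\mathcal C^2$-partly smooth at $\bar x$ and strictly twice epi-differentiable around $(\bar x,\bar v)$, then $\bar v\in\operatorname{ri}\partial f(\bar x)$.*

**Proof.** Under (a), Theorem 3.6 with $k=0$ gives $j=d=\kappa$. Proposition 3.4 then yields (b) and (c). Clearly (c) implies (d).

Suppose that (a) fails. Theorem 3.7 with $k=1$ and $(j,d,\kappa)=(0,1,1)$ gives a function with $\bar v\in\operatorname{ri}\partial f(0)$ and $j\ne\kappa$. By Proposition 3.4(c), it violates (b).

To violate (d), take a Lipschitz surjection $a:S\to[-1,1]$ and put $F_s(x)=a(s)x-\frac13\max\{a(s),0\}^3$ for $x\in(-1,1)$. Then $f(x)=-x$ for $x\le0$ and $f(x)=\frac23x^{3/2}$ for $x\ge0$. Since $\partial f(0)=[-1,0]$, this function is $\mathcal C^2$-partly smooth at $0$ relative to $\{0\}$. Near $(0,0)$, the graph of $\partial f$ is the $\mathcal C^1$ curve $x=\max\{v,0\}^2$. So $f$ is strictly twice epi-differentiable around $(0,0)$, although $0\notin\operatorname{ri}\partial f(0)$. ∎

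Condition (a) holds if $\mathcal H^1(S)=0$, and by [10] it fails if $\dim_HS>1$. For $S\subset\mathbb R$, it means that $S$ is Lebesgue null. Thus a max function as in Definition 3.1 that serves the purpose of [7, Example 3.14] needs an index set of positive $\mathcal H^1$ measure, and an interval suffices.

The last assertion of Theorem 3.6 has a concrete meaning for semi-infinite constraints. The nullity of the derivative of the projection bounds from below the number of linearly independent active constraints at all nearby projected points.

**Corollary 3.11** (projections). *Let $C$ be a closed convex set and $\bar x=P_C(\bar z)$. Suppose that $C=\{x\mid f(x)\le0\}$ near $\bar x$, where $f$ is an $S$-max function with $f(\bar x)=0$ and $0\notin\partial f(\bar x)$, and $k:=k(S)<\infty$. If $P_C$ is strictly differentiable at $\bar z$, then*

$$\dim N_C(P_C(z))\ge\frac{\dim\ker\nabla P_C(\bar z)}{k+1}\qquad\text{for all }z\text{ near }\bar z.$$

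*For every infinite $S$ with $k(S)=k$ and every positive integer $m$, there is an example in which both sides equal $m$ at points $z$ arbitrarily near $\bar z$.*

**Proof.** Put $\bar v=\bar z-\bar x$ and $p=\tau\max\{0,f\}$ for $\tau>0$. Then $p$ is a max function over $S$ together with one isolated point, which indexes the zero function. Adding this point does not change $k(S)$.

The set $\partial p(x)$ equals $\{0\}$, $[0,\tau]\partial f(x)$ or $\tau\partial f(x)$, according to whether $f(x)$ is negative, zero or positive. Near $\bar x$, the sets $\partial f(x)$ stay away from $0$, and $N_C(x)=\mathbb R_+\partial f(x)$ when $f(x)=0$. For large $\tau$, the graphs of $\partial p$ and $N_C$ therefore agree near $(\bar x,\bar v)$, and the added index is active at all nearby pairs.

Since $\operatorname{gph}N_C=\{(P_C(z),z-P_C(z))\mid z\in\mathbb R^n\}$, Proposition 2.1 shows that $p$ is strictly twice epi-differentiable at $\bar x$ for $\bar v$, with $\kappa=\dim\ker\nabla P_C(\bar z)$. The inequality now follows from $\kappa\le(k+1)j$.

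For equality, let $C$ be the epigraph of (3.10) with $j=m-1$ and all $k_i=k$. Take $\bar z=(\bar v,-1)$, with $\bar v$ as in the proof of Theorem 3.7. Locally, $\operatorname{gph}N_C$ consists of the pairs $\big((x,\pi_0(u,a_0)),\,t(v,-1)\big)$ with $(x,v)$ as in (3.9) and $t$ near $1$. As in that proof, $P_C$ is analytic near $\bar z$, and $\nabla P_C(\bar z)$ has rank one. Its nullity is $(k+1)m$, while the normal cones have dimension $m$ when $u\ne0$. ∎

## 4 Asymptotics of Sample Average Approximation with Max Regularizers

For partly smooth regularizers, the limiting distribution in [7, Theorem 4.4] lives on the tangent space to the active manifold, and the approximate solutions eventually lie on that manifold. Our results show how far these two dimensions can separate when only strict twice epi-differentiability is assumed. The separation is already visible for the quadratic loss.

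Let $f:\mathbb R^n\to\mathbb R$ be convex and let $\bar v\in\partial f(\bar x)$. Let $\mathsf Z_1,\mathsf Z_2,\dots$ be independent and identically distributed, with mean $\bar z=\bar x+\bar v$ and a finite nonsingular covariance matrix. Then $\bar x$ minimizes $\frac12\mathbb E\|x-\mathsf Z_1\|^2+f(x)$. Its sample average approximation is

$$\mathbf x^\nu:=\operatorname*{argmin}_x\Big\{\frac1{2\nu}\sum_{i=1}^\nu\|x-\mathsf Z_i\|^2+f(x)\Big\}=\operatorname{prox}_f(\bar{\mathsf Z}_\nu),\qquad\bar{\mathsf Z}_\nu:=\frac1\nu\sum_{i=1}^\nu\mathsf Z_i.$$

**Theorem 4.1** (limit laws and identification). *In this setting, suppose that $f$ is an $S$-max function near $\bar x$, that $k\ge k(S)$ is an integer, and that $f$ is strictly twice epi-differentiable at $\bar x$ for $\bar v$.*

(a) *The sequence $\sqrt\nu(\mathbf x^\nu-\bar x)$ converges in distribution to a Gaussian vector whose support has codimension $\kappa$. There is a fixed set of Hausdorff codimension at least $(\kappa-k)/(k+1)$ that almost surely contains $\mathbf x^\nu$ for all large $\nu$.*

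(b) *Let $f$ and $(\bar x,\bar v)=(0,\bar v)$ be as in the proof of Theorem 3.7, and let $\mathsf Z_1$ have a density. Then the Gaussian limit is supported on a line. Nevertheless, for every set $A$ with $\dim_HA<n-j$, almost surely $\mathbf x^\nu\notin A$ for all large $\nu$.*

**Proof.** Apply Proposition 2.1(b) to $f+\frac12\|\cdot\|^2$. It shows that $\operatorname{prox}_f$ is differentiable at $\bar z$ and that its derivative has range $\operatorname{dom}\mathrm d^2f(\bar x,\bar v)$. The central limit theorem and the delta method give the first assertion in (a).

By the strong law of large numbers, the pairs $(\mathbf x^\nu,\bar{\mathsf Z}_\nu-\mathbf x^\nu)\in\operatorname{gph}\partial f$ converge almost surely to $(\bar x,\bar v)$. The second assertion in (a) thus follows from Theorem 3.6.

In (b), we have $n=\kappa+1$, so the support is a line. Near $\bar z$, the coordinates $(u,\eta,\lambda)$ in (3.9) are related to $x+v$ by an analytic diffeomorphism. For $u\ne0$, the mapping $a\mapsto u^2a/c(a)+\nabla b_i(a)$ has a positive definite Jacobian. Hence $(u,\eta,\lambda)\mapsto(u,y)\in\mathbb R^{n-j}$ is a submersion outside the null set $\{u=0\}$.

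The projection of $A$ onto the $(u,y)$-space is null. So $\operatorname{prox}_f^{-1}(A)$ meets a neighborhood of $\bar z$ in a null set. Each $\bar{\mathsf Z}_\nu$ has a density, and therefore almost surely avoids this null set. Since $\bar{\mathsf Z}_\nu\to\bar z$ almost surely, (b) follows. ∎
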